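# A geometric construction of receding iteration functions of order 2n − 3, and its optimality over the reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chun's third-order construction reflects a second-order guess through the current iterate, so that its last evaluation is made about twice as far from the root as the iterate itself. We ask how high an order is possible without evaluating closer to the root. Call a method without memory *receding* if it starts from $f(x)$ and $f'(x)$ and, for $x$ near a simple root, makes no evaluation closer to that root than $x$. For smooth real equations and systems of any size, we prove that the maximal order of a receding method with $n\ge3$ evaluations of $f$ or its derivatives is exactly $2n-3$. It is attained by continuing Chun's construction with $n-3$ values of $f'$. For scalar holomorphic equations, with complex points and derivatives of all orders admitted, the maximal order lies between $(1/64-o(1))n^2$ and $n(n+1)/2$.

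*Keywords:* Iteration function; Order of convergence; Maximal order; Nonlinear systems; Birkhoff interpolation

## 1. Introduction

We study iterative methods for a simple root $\alpha$ of an equation or system $f(x)=0$. The basic example is Newton's second-order iteration function $\phi(x)=x-f'(x)^{-1}f(x)$. Most methods of higher order make their further evaluations at improved approximations to $\alpha$.

Chun [1] did the opposite. For any scalar iteration function $\phi$ of order two, he showed that

$$\psi(x)=\bar\phi(x)-f'(x)^{-1}f(\bar\phi(x)),\qquad \bar\phi(x)=2x-\phi(x),\tag{1}$$

has order three, although $\bar\phi(x)$ has about twice the error of $x$. For Newton's $\phi$ this is the method of Kou, Li and Wang [2]. How high an order can $n$ evaluations give if none is made closer to $\alpha$ than $x$?

With no restriction on the points, the maximal scalar order without memory is $2^{n-1}$. Kung and Traub [3] attained this order and conjectured its optimality, which was recently proved by Colbrook [4]. Bounds for systems are given in [5]. Brent [6], extending Jarratt [7], reached the scalar order $2n-2$ with one value of $f$ and $n-1$ values of $f'$, but his new points lie between $x$ and $\alpha$. We have not found our question in the literature. The best order we know of under its restriction is $n$, given by the classical one-point methods [8] and, for $n=3$, by (1).

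We answer the question for real methods without memory that start from $f(x)$ and $f'(x)$. In every dimension, the maximal order with $a\ge2$ function values and $b\ge1$ derivative values is $a+2b-1$. With $n\ge 3$ evaluations of any kind it is $2n-3$. Thus (1) is optimal in this class, and it is the first member of an infinite sequence of optimal methods. First derivatives suffice. In the scalar holomorphic case, by contrast, complex points and higher derivatives give an order that grows quadratically in $n$.

## 2. Main results

In the *real case*, $X=\mathbf R^d$ with the Euclidean norm, and $f$ is a $C^\infty$ map from an open subset of $X$ to $X$. In the *complex case*, $X=\mathbf C$ and $f$ is holomorphic. A zero $\alpha$ is simple if $f'(\alpha)$ is invertible.

An *evaluation* is a value $f^{(k)}(z)$ with $k\ge0$. For systems, the whole vector, matrix or tensor counts as one evaluation. A *method with $n$ evaluations* is a deterministic rule, the same for all $f$. Given $x$, it chooses pairs $(z_1,k_1),\dots,(z_n,k_n)$, each depending on $x$ and the values already obtained, and returns a point $\psi(x)$. The rule need not be continuous.

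The method has *order at least $p$* if, for every $f$ and every simple zero $\alpha$,

$$\psi(x)-\alpha=O(h^p)\qquad\text{as } h=\|x-\alpha\|\to0 .$$

It is *receding* if its first two evaluations are $f(x)$ and $f'(x)$, and

$$\|z_i-\alpha\|\ge\|x-\alpha\|,\qquad i=1,\dots,n,\tag{2}$$

for all $x$ close enough to $\alpha$. Constants and neighborhoods may depend on $f$ and $\alpha$.

The construction (1) rests on the identity $g(-1)=g(1)-2g'(0)$ for quadratic polynomials, where $-1,0,1$ stand for $\alpha,x,\bar\phi(x)$. We first extend this identity. Fix $a\ge2$ and $b\ge1$, and put

$$m=a+b-2,\qquad I=\{0,\dots,a-1\},\qquad J=\{0\}\cup\{a,\dots,m\}.$$

Let $c_i=i$ for $i\in I$. Let $p_k=k+2$ for $k<m$, and $p_m=a+2b-1\ge m+2$. The remaining nodes come from an equilibrium problem of Stieltjes type [9, Sections 6.7–6.8].

**Lemma 2.1.** *There are distinct $c_a,\dots,c_m\in(0,1)$ and real weights $A_{ki},B_{ki}$ such that, for $1\le k\le m$, the functional*

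$$R_kg=\sum_{i\in I,\ i\le k}A_{ki}\,g(c_i)+\sum_{i\in J,\ i\le k}B_{ki}\,g'(c_i)$$

*equals $g(-1)$ for every polynomial $g$ of degree less than $p_k$.*

**Proof.** Let $W(t)=(t+1)t^2\prod_{i=1}^{a-1}(t-i)$. Choose $(\tau_1,\dots,\tau_{b-1})\in[0,1]^{b-1}$ to maximize $\prod_i|W(\tau_i)|\prod_{i<j}(\tau_i-\tau_j)^2$. The maximum is positive, so the $\tau_i$ are distinct and lie in $(0,1)$. Logarithmic differentiation gives

$$\frac{W'(\tau_i)}{W(\tau_i)}+\sum_{j\ne i}\frac2{\tau_i-\tau_j}=0.\tag{3}$$

The polynomial $\Omega(t)=W(t)\prod_j(t-\tau_j)^2$ has degree $a+2b$. Hence the residues of $g/\Omega$ sum to zero if $\deg g\le a+2b-2$. By (3), the derivative of $(t-\tau_i)^2/\Omega(t)$ vanishes at $\tau_i$, so the residue there is a multiple of $g'(\tau_i)$ alone. The residue at $-1$ is a nonzero multiple of $g(-1)$, and the others involve only $g'(0)$ and $g(0),\dots,g(a-1)$. This gives $R_m$, in whatever order the $\tau_i$ are listed as $c_a,\dots,c_m$.

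For $k<m$ it suffices that the $k+2$ data in $R_k$ determine every polynomial of degree at most $k+1$. For $k\le a-1$ this is Hermite interpolation. Let $a\le k<m$, and suppose that the property holds for $k-1$. Let $q$ be the monic polynomial of degree $k+1$ for which all the data in $R_{k-1}$ vanish.

Its derivative has degree $k$. It vanishes at $0$, at $c_a,\dots,c_{k-1}$, and, by Rolle's theorem, at $a-2$ points of $(1,a-1)$. These are $k-1$ distinct zeros, so there is at most one more. Since $m-k+1\ge2$ of the $\tau_i$ are still unused, we can choose $c_k$ among them with $q'(c_k)\ne0$. The property then holds for $k$. □

The geometric construction is as follows. We maintain a polynomial curve $P_k$ that passes through the current guess $\psi_k$ at $t=-1$ and through the evaluation points $y_i$ at $t=c_i$. We take the next evaluation point on this curve. We then move the guess and bend the curve to follow it, keeping all evaluation points fixed.

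Precisely, let

$$\lambda_k(t)=\prod_{i=0}^k\frac{t-c_i}{-1-c_i},\qquad y_0=x,\qquad \psi_0=\phi(x),\qquad P_0(t)=x+t(x-\phi(x)).$$

For $k=1,\dots,m$, put $y_k=P_{k-1}(c_k)$. Evaluate $f(y_k)$ if $k\in I$ and $f'(y_k)$ if $k\in J$, and set

$$\begin{aligned}
E_k&=\sum_{i\in I,\ i\le k}A_{ki}f(y_i)+\sum_{i\in J,\ i\le k}B_{ki}f'(y_i)P_{k-1}'(c_i),\\
M_k&=\sum_{i\in J,\ i\le k}B_{ki}\lambda_k'(c_i)f'(y_i),\\
\psi_k&=\psi_{k-1}-M_k^{-1}E_k,\qquad P_k(t)=P_{k-1}(t)+\lambda_k(t)(\psi_k-\psi_{k-1}).
\end{aligned}\tag{4}$$

Since $R_1g=g(1)-2g'(0)$, we have $y_1=\bar\phi(x)$, and $\psi_1$ is exactly (1).

**Theorem 2.2.** *Let $a\ge2$ and $b\ge1$. In the real or complex case, let $\alpha$ be a simple zero of $f$ and let $\phi(x)-\alpha=O(h^2)$. Then (4) is defined for small $h$, and*

$$\psi_m-\alpha=O(h^{a+2b-1}),\qquad y_k-\alpha=(1+c_k)(x-\alpha)+O(h^2).$$

*In particular, if $\phi(x)$ is computed from $x$, $f(x)$ and $f'(x)$, then (4) is a receding method of order at least $a+2b-1$ using $a$ values of $f$ and $b$ values of $f'$.*

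**Proof.** We prove $\psi_k-\alpha=O(h^{p_k})$ by induction, the case $k=0$ being the hypothesis. Assume the estimate for all indices below $k$. Consider the curves

$$\gamma_0(t)=x+t(x-\alpha),\qquad \gamma_j(t)=P_{j-1}(t)+\lambda_j(t)(\alpha-\psi_{j-1}),\quad 1\le j\le k.$$

Then $\gamma_k(-1)=\alpha$ and $\gamma_k(c_i)=y_i$ for $i\le k$. For $j<k$ we also have $\gamma_j(t)=P_j(t)+\lambda_j(t)(\alpha-\psi_j)$. Summing the differences $\gamma_j-\gamma_{j-1}$ gives

$$\gamma_k(t)=\alpha+(1+t)(x-\alpha)+\sum_{j=1}^k\bigl(\lambda_j(t)-\lambda_{j-1}(t)\bigr)(\alpha-\psi_{j-1}).$$

The $j$th term of the sum has degree at most $j+1$ and coefficients $O(h^{j+1})$. This proves the assertion about $y_k$. It also shows that $\gamma_k^{(r)}=O(h^r)$ on $[-1,a-1]$ for every $r\ge1$.

Let $g=f\circ\gamma_k$. By the chain rule, $g^{(p_k)}$ is a sum of terms $f^{(s)}(\gamma_k)[\gamma_k^{(r_1)},\dots,\gamma_k^{(r_s)}]$ with $r_1+\dots+r_s=p_k$. Hence $g^{(p_k)}=O(h^{p_k})$. Taylor's formula and Lemma 2.1 give

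$$R_kg=g(-1)+O(h^{p_k})=O(h^{p_k}).$$

On the other hand, direct substitution gives $R_kg=E_k+M_k(\alpha-\psi_{k-1})$.

Lemma 2.1 applied to $\lambda_k$, which has degree $k+1<p_k$, yields $\sum_iB_{ki}\lambda_k'(c_i)=1$. So $M_k=f'(\alpha)+O(h)$ has a bounded inverse, and

$$\alpha-\psi_k=M_k^{-1}R_kg=O(h^{p_k}).$$

Finally, (2) holds for small $h$ because $c_k>0$ for $k\ge1$. □

This proof applies unchanged to maps of class $C^{a+2b-1}$ on a Banach space.

To prove optimality, we need polynomials that the evaluations cannot detect but that are not small at the root. The next lemma is a uniform estimate in the spirit of the Atkinson–Sharma theorem [10]. The device of adding conditions to obtain runs of even length is also used in [11].

**Lemma 2.3.** *Let $n\ge3$, let $t_1,\dots,t_n$ be real with $|t_i|\ge1$, and let $k_1,\dots,k_n\ge0$ be integers. Suppose that $t_1=t_2$, $k_1=0$, $k_2=1$ and $|t_3|\ge|t_1|$. Let $a$ of the $k_i$ be zero and $b$ be positive. Then there is a real polynomial $g$ of degree at most $N=\min(a+2b-1,\,2n-3)$, with coefficients bounded in terms of $n$ only, such that*

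$$g(0)=1,\qquad g^{(k_i)}(t_i)=0\quad(i=1,\dots,n).\tag{5}$$

**Proof.** Some node $t^*=t_i$ with $i\ge3$ has maximal modulus among all the nodes. By symmetry we may assume $t^*>0$.

We enlarge the set of vanishing conditions. At each node $t\ne t^*$, go through the prescribed orders $k\ge1$ in increasing order, skipping the order $1$ at $t_1$. If $k$ does not yet belong to a couple, form the couple $\{k,k+1\}$ and also require $g^{(k+1)}(t)=0$. Each couple arises from a different index $i\ge3$ with $k_i\ge1$ and $t_i\ne t^*$. The enlarged set $S$ therefore has at most $n+\min(b-1,n-3)=N$ conditions.

Let $g\ne0$ be a real polynomial of least degree $e$ satisfying $S$. At least $e$ conditions of $S$ have order below $e$, since otherwise there would be a solution of lower degree. In particular $e\le N$. No condition has order $e$, so each couple lies entirely below or entirely above $e$.

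We now use the Budan–Fourier count. Let $V_g(t)$ be the number of sign changes in $g(t),g'(t),\dots,g^{(e)}(t)$, at points where no entry vanishes. Then $V_g(-\infty)=e$ and $V_g(+\infty)=0$. Consider a maximal run of $l$ consecutive entries vanishing at a point $t$. Each of them has the opposite sign to its successor just left of $t$, and the same sign just right of $t$. If the run begins with $g$, it lowers $V_g$ by $l$. Otherwise a sign change with the preceding entry may be gained or lost, but only when $l$ is odd, so the run lowers $V_g$ by at least $2\lfloor l/2\rfloor$.

Thus $V_g$ is nonincreasing. At a node $t\neq t^*$, each condition of $S$ of order below $e$ lies either in the run beginning with $g$ or in a couple contained in one run. So the drop of $V_g$ at $t$ is at least the number of these conditions. The total drop on $[t^*,\infty)$ is $V_g(t^*-)$, which is at least the number of entries vanishing at $t^*$. Hence the drops outside $(-1,1)$ add up to at least $e$, and $V_g$ is constant on $(-1,1)$.

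Normalize $g$ so that its largest coefficient has modulus one. It remains to bound $|g(0)|$ below in terms of $n$. If there were no such bound, a sequence $g_\nu$ of these polynomials would converge to a nonzero polynomial with a zero of some multiplicity $\mu\ge1$ at $0$. For a suitable small $\varepsilon>0$ and large $\nu$, the sequence $g_\nu,\dots,g_\nu^{(\mu)}$ then has $\mu$ sign changes at $-\varepsilon$ and none at $\varepsilon$. The remaining part of $V_{g_\nu}$ is $V_{g_\nu^{(\mu)}}$, which is nonincreasing. So $V_{g_\nu}$ drops inside $(-1,1)$, a contradiction. □

For complex nodes we replace sign changes by a Wronskian count, as in [12]. The duality with shifted powers appears in [11], and a similar compactness argument appears in [4].

**Lemma 2.4.** *Let $t_1,\dots,t_n\in\mathbf C$ with $|t_i|\ge1$, and let $k_i\ge0$ be integers. Then (5) has a polynomial solution of degree at most $N=n(n+1)/2$ with coefficients bounded in terms of $n$ only.*

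**Proof.** Identify a linear functional on the polynomials in $t$ of degree at most $N$ with the polynomial in $z$ obtained by applying it to $(z-t)^N$. This is a linear isomorphism. The functional $g\mapsto g(0)$ becomes $z^N$. The functional $g\mapsto g^{(k_i)}(t_i)$ becomes a multiple of $(z-t_i)^{N-k_i}$, or zero if $k_i>N$. Let $U$ be the span of the latter polynomials. By duality, it suffices to bound the distance from $z^N$ to $U$ below in terms of $n$. We may assume $r=\dim U\ge1$.

After renumbering, $U$ has a basis $(z-t_i)^{e_i}$, $1\le i\le r$. Its Wronskian is nonzero, has degree at most $\sum e_i-r(r-1)/2$, and is divisible by $\prod(z-t_i)^{\max(e_i-r+1,0)}$. It therefore has at most $r(r-1)/2$ zeros in $|z|<1$, counted with multiplicity. The same holds for every basis of $U$.

Suppose that the distance tends to zero along a sequence of such spaces. Pass to a subsequence on which $r$ is constant and orthonormal bases converge. The limit space has dimension $r$ and contains $z^N$. Its Wronskian is nonzero and, by Hurwitz's theorem, has at most $r(r-1)/2$ zeros in $|z|<1$. But it is divisible by $z^{N-r+1}$, and $N-r+1>r(r-1)/2$ because $r\le n$. This is a contradiction. □

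**Theorem 2.5.** *Let a receding method with $n\ge3$ evaluations have order at least $p$.*

*(i) In the real case, in any dimension, $p\le2n-3$. If the method always uses $a$ values of $f$ and $b$ values of derivatives of any orders, then also $p\le a+2b-1$.*

*(ii) In the complex case, $p\le n(n+1)/2$.*

**Proof.** Let $N\ge3$ be the bound to be proved, and suppose $N<q<p$.

*Step 1.* Let $f$ be a polynomial map with a simple zero $\beta$. Let $Y$ be a finite set not containing $\beta$, and let $K_0\ge0$. We find a sequence of points $x\to\beta$, $x\neq\beta$, and for each of them a polynomial map $G$, with degree and coefficients bounded independently of $x$, such that

$$\|G(\beta)\|=h^N,\qquad G^{(k_i)}(z_i)=0\ \ (i\le n),\qquad G^{(k)}(y)=0\ \ (y\in Y,\ k\le K_0).\tag{6}$$

Here $h=\|x-\beta\|\le1$, and $(z_i,k_i)$ are the evaluations made on $f$ from $x$.

Choose the sequence so that (2) holds with $\alpha=\beta$, and so that each $k_i$ is constant or tends to infinity. Let $K$ be an integer at least as large as $K_0$ and all the constant $k_i$.

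In the real case, choose a unit vector $u$ such that $\ell(y)=\langle u,y-\beta\rangle$ satisfies

$$|\ell(z_3)|\ge|\ell(x)|,\qquad |\ell(y)|\ge\kappa\|y-\beta\|\quad\text{for } y\in Y\cup\{z_1,\dots,z_n\}.$$

This is possible with $\kappa>0$ depending only on $d$, $n$ and $|Y|$. Indeed, by (2) and symmetry the first inequality holds on at least half of the unit sphere, while for small $\kappa$ the others together exclude less than half. In the complex case put $u=\kappa=1$ and $\ell(y)=y-\beta$.

Apply Lemma 2.3 or 2.4 with $t_i=\ell(z_i)/(\kappa h)$. The polynomial $Q(\tau)=h^Ng(\tau/(\kappa h))$ has bounded coefficients. It satisfies $Q(0)=h^N$ and $Q^{(k_i)}(\ell(z_i))=0$.

Fix $\delta>0$ with $\delta\le\kappa\|y-\beta\|$ for all $y\in Y$. For some $\rho\in\{\delta,\delta/2,\dots,\delta/2^n\}$, no $|\ell(z_i)|$ lies in $(\rho/2,\rho)$. Each of the numbers $0$, $\ell(z_i)$ and $\ell(y)$, $y\in Y$, is then either *near*, with modulus at most $\rho/2$, or *far*, with modulus at least $\rho$. Put

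$$D(\tau)=\prod_{\sigma\text{ far}}(1-\tau/\sigma)^{K+1}.$$

Let $H$ be the Hermite interpolant of $1/D$ with multiplicity $K+1$ at each near point. On $|\tau|\le3\rho/4$ we have $|1/D|\le4^{\deg D}$. Cauchy's formula therefore bounds the divided differences of $1/D$ at the near points, so $H$ has bounded coefficients.

The product $DH$ vanishes to order at least $K+1$ at the far points, and $DH-1$ does so at the near points. Hence $G(y)=(DHQ)(\ell(y))\,u$ satisfies (6), except possibly for the $k_i$ that tend to infinity. These eventually exceed $\deg G$, so (6) holds after finitely many $x$ are discarded.

*Step 2.* We assemble a single counterexample by a diagonal construction of the kind used in [13,4]. Let $\|G\|_j$ be the maximum of $\|G^{(r)}(y)\|$ over $r\le j$ and $\|y\|\le j$. Starting from $f_0(y)=y$, we construct polynomial maps with

$$\|f_j-f_{j-1}\|_j\le2^{-j-2}.\tag{7}$$

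They converge locally uniformly, with all derivatives, to a map $f_\infty$ that is smooth in the real case and entire in the complex case. For $j\le\infty$, the map $y\mapsto y-f_j(y)$ and its derivative have norm at most $1/4$ on the closed unit ball. So $f_j$ has a unique zero $\alpha_j$ there, this zero is simple, and on that ball

$$\tfrac45\|f_j(y)\|\le\|y-\alpha_j\|\le\tfrac43\|f_j(y)\|.\tag{8}$$

At stage $j$, apply Step 1 to $f_{j-1}$ and $\beta=\alpha_{j-1}$. Take for $Y$ all evaluation points of the earlier stages, and for $K_0$ the largest derivative order used in them. Choose a point $x_j$ of the resulting sequence, with its map $G$ and with $h_j=\|x_j-\alpha_{j-1}\|$. Let $w_j$ be the output of the method on $f_{j-1}$ from $x_j$, and put

$$f_j=f_{j-1}+h_j^{\,q-N}G.$$

Since $N<q<p$, we can take $h_j\le h_{j-1}/10$, where $h_0=1$, so small that (7) holds and $\|w_j-\alpha_{j-1}\|\le h_j^q/5$.

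We have $\|f_j(\alpha_{j-1})\|=h_j^q$. By (8) and summation, for every $i\ge j$ reached by the construction,

$$\tfrac45h_j^q\le\|\alpha_j-\alpha_{j-1}\|\le\tfrac43h_j^q,\qquad \|\alpha_i-\alpha_j\|\le\tfrac15h_j^q.$$

In particular $\|\alpha_i-\alpha_{j-1}\|\le h_j/2$. By (2), $\alpha_i$ is not an evaluation point of stage $j$. Thus the hypothesis $\beta\notin Y$ holds at every stage, and the estimates extend to $i=\infty$.

By (6), $f_\infty$ and $f_{j-1}$ give the same values in all evaluations of stage $j$. The method applied to $f_\infty$ from $x_j$ therefore returns $w_j$. But

$$\|w_j-\alpha_\infty\|\ge\tfrac25h_j^q,\qquad 0<\|x_j-\alpha_\infty\|\le2h_j .$$

This contradicts order $p>q$. □

**Corollary 2.6.** *In the real case, in every dimension, the maximal order of a receding method with $a\ge2$ function values and $b\ge1$ derivative values is $a+2b-1$. With $n\ge3$ evaluations of any kind it is $2n-3$.*

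**Proof.** Combine Theorems 2.2 and 2.5. For the last assertion take $a=2$ and $b=n-2$. □

In the complex case, the reflection in (1) can be replaced by rotations. García-Marco and Koiran [11] used roots of unity in a similar way to separate real from complex sums of shifted powers.

**Theorem 2.7.** *In the complex case, for every integer $s\ge1$ there is a receding method of order at least $4s^2$ with at most $16s+4\lceil\log_2s\rceil-12$ evaluations. Hence the supremum of the orders of receding methods with $n$ evaluations lies between $(1/64-o(1))n^2$ and $n(n+1)/2$.*

**Proof.** For $s=1$ use Theorem 2.2 with $a=b=2$. For $s\ge2$, first run the method for $\lceil s/2\rceil$, obtaining $w=\alpha+O(h^{s^2})$. Put $c=w+s^2(x-w)$ and $\omega=e^{2\pi i/s}$, and define

$$T(z)=s\sum_{j=0}^{4s-1}\frac{f^{(js)}(c)}{(js)!}(z-c)^{js}-\sum_{l=1}^{s-1}f\bigl(c+\omega^l(z-c)\bigr).$$

Summing the Taylor series about $c$ over the $s$th roots of unity gives

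$$f(z)-T(z)=s\sum_{j\ge4s}\frac{f^{(js)}(c)}{(js)!}(z-c)^{js}.$$

Let $z=\alpha+O(h^2)$, so that $z-c=O(h)$. By Cauchy's estimates, $T(z)=f(z)+O(h^{4s^2})$ and $T'(z)=f'(z)+O(h^{4s^2-1})$. Since $f(z)=O(h^2)$, it follows that

$$z-T(z)/T'(z)=\alpha+O(|z-\alpha|^2)+O(h^{4s^2}).$$

Two Newton steps for $T$, starting at $w$, therefore give an error $O(h^{4s^2})$.

The new evaluation points satisfy

$$c-\alpha=s^2(x-\alpha)+O(h^2),\qquad c+\omega^l(z-c)-\alpha=s^2(1-\omega^l)(x-\alpha)+O(h^2).$$

As $|1-\omega^l|\ge4/s$ for $1\le l<s$, the method is receding.

We have added $4s$ evaluations at $c$, and $s-1$ evaluations for each of the four values of $T$ and $T'$. The total $n_s$ thus satisfies

$$n_1=4,\qquad n_s=n_{\lceil s/2\rceil}+8s-4.\tag{9}$$

The stated count follows by induction, using $\lceil s/2\rceil\le(s+1)/2$ and $\lceil\log_2\lceil s/2\rceil\rceil=\lceil\log_2s\rceil-1$. The upper bound is Theorem 2.5(ii). □

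This does not conflict with Corollary 2.6 for $d=2$, because these methods are required to work only for holomorphic maps.

## 3. Examples and numerical results

In the first two examples $y_1=\bar\phi(x)$ and $\psi_1$ is given by (1). Then $P_1(t)=x+tv+t^2w$, where $v=(y_1-\psi_1)/2$ and $w=(\psi_1-\phi(x))/2$. Both examples apply to systems.

**Example 3.1.** Let $a=3$ and $b=1$. Then $R_2g=-\frac32g(0)+3g(1)-\frac12g(2)-3g'(0)$, and (4) becomes

$$y_2=\psi_1-3x+3y_1,\qquad \psi_2=\psi_1+\tfrac12f'(x)^{-1}\bigl(f(y_2)-3f(y_1)+3f(x)\bigr).\tag{10}$$

This has order four, like Traub's frozen-derivative method [8] with the same number of evaluations. Its two new points have about two and three times the error of $x$.

**Example 3.2.** Let $a=b=2$. Equation (3) gives $c_2=1/\sqrt2$. With $\theta=3+2\sqrt2$,

$$R_2g=\theta\bigl(\theta g(1)-4\sqrt2\,g(0)-2g'(0)-4g'(c_2)\bigr).$$

One derivative evaluation, at $y_2=x+v/\sqrt2+w/2$, raises the order of (1) from three to five:

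$$\begin{aligned}
M_2&=(1+\sqrt2)f'(x)-\sqrt2f'(y_2),\\
\psi_2&=\psi_1-2\theta M_2^{-1}\bigl((1+\sqrt2)f(y_1)-2\sqrt2f(x)-2f'(y_2)(v+\sqrt2\,w)\bigr).
\end{aligned}\tag{11}$$

**Example 3.3.** In the complex case, (9) gives $n_2=16$, $n_4=44$ and $n_8=104$. Thus 104 evaluations give order at least 256, whereas the real maximum is 205. This illustrates the difference between the two cases and is not intended as a practical method.

Table 1 lists the errors after one step for $f(t)=t+t^2$ and $\alpha=0$, with Newton's $\phi$. They agree with the orders two, three, four and five.

**Table 1.** Error after one step from $x$

| $x$ | Newton | (1) | (10) | (11) |
|---|---|---|---|---|
| $10^{-1}$ | $8.33\cdot10^{-3}$ | $1.33\cdot10^{-3}$ | $2.82\cdot10^{-4}$ | $1.74\cdot10^{-5}$ |
| $10^{-2}$ | $9.80\cdot10^{-5}$ | $1.91\cdot10^{-6}$ | $5.11\cdot10^{-8}$ | $3.18\cdot10^{-10}$ |
| $10^{-3}$ | $9.98\cdot10^{-7}$ | $1.99\cdot10^{-9}$ | $5.46\cdot10^{-12}$ | $3.39\cdot10^{-15}$ |

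## 4. Conclusion

Chun's reflection extends to methods of order $2n-3$ with $n\ge3$ evaluations, none made closer to the root than the current iterate. Among real methods without memory that start from $f(x)$ and $f'(x)$ and obey this restriction, that order is maximal in every dimension. For scalar holomorphic equations the maximal order grows quadratically. We have not determined its exact value or its leading constant.

## References

[1] C. Chun, A geometric construction of iterative functions of order three to solve nonlinear equations, Comput. Math. Appl. 53 (2007) 972–976.

[2] J. Kou, Y. Li, X. Wang, A modification of Newton method with third-order convergence, Appl. Math. Comput. 181 (2006) 1106–1111.

[3] H.T. Kung, J.F. Traub, Optimal order of one-point and multipoint iteration, J. ACM 21 (1974) 643–651.

[4] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, 2026.

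[5] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801, 2026.

[6] R.P. Brent, Some high-order zero-finding methods using almost orthogonal polynomials, J. Austral. Math. Soc. Ser. B 19 (1975) 1–29.

[7] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.

[8] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, 1964.

[9] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

[10] K. Atkinson, A. Sharma, A partial characterization of poised Hermite–Birkhoff interpolation problems, SIAM J. Numer. Anal. 6 (1969) 230–235.

[11] I. García-Marco, P. Koiran, Lower bounds by Birkhoff interpolation, arXiv:1507.02015, 2015.

[12] N. Kayal, P. Koiran, T. Pecatte, C. Saha, Lower bounds for sums of powers of low degree univariates, in: ICALP 2015, Lecture Notes in Computer Science 9134, Springer, 2015, pp. 810–821.

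[13] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.
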